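# The Exact Boundary of Unimodality and Tractability of the Asymptotic MSE in Multi-Criteria Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ estimation criteria with commuting Hessians are combined with weights $x_k>0$, the asymptotic mean square error is a sum of quadratic fractions $\sum_i \sum_k c_{ik}x_k^2/(\sum_k d_{ik}x_k)^2$. We determine when its global minimum can be found. Let $\chi_k$ be the ratio of the largest to the smallest $c_{ik}/d_{ik}$, and let $\Gamma=\chi_1\cdots\chi_K$.

If $\Gamma\le4$, there is a single stationary point up to scaling, and it is the global minimum. A simple descent comes within a factor $1+\epsilon$ of the minimum in $O(1/\epsilon)$ steps, whatever the dimension, the conditioning and the number of criteria.

For any mismatches $\chi_k$ whose product exceeds 4, spurious local minima can occur. For any bound on $\Gamma$ larger than 4, approximating the minimum within some fixed factor is NP-hard. Local search therefore loses its guarantee exactly where every polynomial-time method does, unless P = NP.

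**Index terms:** Asymptotic MSE, computational threshold, quasi-convexity, regularization, semi-blind estimation, unimodality.

## I. Introduction

An estimator that minimizes a weighted sum of criteria depends on a good choice of weights. For semi-blind channel estimation, Buchoux *et al.* [1] weight a blind criterion against a training criterion by a line search on the asymptotic mean square error (MSE). With several users there is one weight per user, and Lasaulce *et al.* [2] give conditions under which the resulting problem splits into one-variable problems. Weighting many criteria is also a standard issue in composite likelihood [3]. In each case one would like to know that numerical optimization returns the best weights.

Kammoun, Abed-Meraim and Affes [4] set out to provide this guarantee for one weight. Their Theorem 4 asserts that

$$\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2}\tag{1}$$

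is quasi-convex on $x>0$ for all positive $c_i,d_i$. This is not true without a further hypothesis. For $d_1=5$, $d_2=1/5$ and $c_i=d_i^2$, the sum equals $241/169$ at $x=1/5$ and at $x=5$, and takes the larger value $13/9$ at $x=1$. The auxiliary Theorem 6 of [4] fails as well: $1000(x-1)e^{-2x}+(x-20)e^{-x}$ has alternating signs at $x=0,2,10,20$.

The closest related results concern ridge regression with one penalty. Stephenson *et al.* [5] show that the cross-validation loss need not be quasi-convex, and prove that it is for nearly flat spectra under additional assumptions. Timmermans and Alvarez [6] report non-global optima of the MSE. With one variable such optima are no computational obstacle, since a univariate rational function can be minimized in polynomial time (see, e.g., [7]). With many weights that approach takes exponential time.

In this paper we find the exact range of mismatch in which the guarantee sought in [4] holds, for any number of criteria with commuting Hessians. We also prove that no polynomial-time algorithm has a wider range unless P = NP. A similar coincidence of a uniqueness threshold with a computational threshold is known for the hard-core model [8], [9], by unrelated methods.

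Section II describes the model. Section III states the results, Section IV proves them, and Section V concludes. Three proofs are deferred to the appendices.

**Notation:** Superscripts $T$ and $H$ stand for transpose and conjugate transpose. The index $i\le n$ refers to coordinates, and $k,l\le K$ to criteria. Logarithms and signs of vectors are taken entrywise.

## II. Regularized Estimation with Several Criteria

Suppose that, at the scale of the estimation error $\boldsymbol\delta$, the $k$-th criterion is

$$\boldsymbol\delta^H\mathbf Q_k\boldsymbol\delta-2\,\mathrm{Re}(\boldsymbol\xi_k^H\boldsymbol\delta)$$

up to a constant. Here $\mathbf Q_k\succeq0$ is nonzero and $\sum_k\mathbf Q_k\succ0$. The vectors $\boldsymbol\xi_k$ are centered and mutually uncorrelated, and the covariance $\mathbf M_k$ of $\boldsymbol\xi_k$ has the same range as $\mathbf Q_k$. With weights $\mathbf x>0$, the error is

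$$\boldsymbol\delta_{\mathbf x}=\Big(\sum_kx_k\mathbf Q_k\Big)^{-1}\sum_kx_k\boldsymbol\xi_k .$$

We assume that the $\mathbf Q_k$ commute. The $\mathbf M_k$ need not. This covers white training with one blind criterion, circulant criteria, and the coordinatewise fusion of estimates of overlapping subvectors.

Let $d_{ik}$ and $c_{ik}$ be the diagonal entries of $\mathbf Q_k$ and $\mathbf M_k$ in a common orthonormal eigenbasis of the $\mathbf Q_k$. The MSE is

$$F(\mathbf x)=\sum_{i=1}^nf_i,\qquad f_i=\frac{N_i}{D_i^2},\qquad N_i=\sum_kc_{ik}x_k^2,\qquad D_i=\sum_kd_{ik}x_k .\tag{2}$$

It is unchanged when $\mathbf x$ is rescaled. We write $F^*=\inf F$. A *white training* criterion has $c_{ik}=d_{ik}=1$ for all $i$, so (1) is the case $K=2$ with white training of weight one.

The pairs $(i,k)$ with $d_{ik}>0$, or equivalently $c_{ik}>0$, are the edges of a bipartite graph. We assume that this graph is connected, since otherwise the problem splits. On each edge put $m_{ik}=c_{ik}/d_{ik}$. Define the *mismatch* of criterion $k$ and the *total mismatch* by

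$$\chi_k=\frac{\max_im_{ik}}{\min_im_{ik}},\qquad \Gamma=\prod_{k=1}^K\chi_k .$$

A correctly specified likelihood has $\mathbf M_k\propto\mathbf Q_k$, hence $\chi_k=1$. Rescaling a criterion changes neither $\chi_k$ nor $F^*$. We call the criteria *normalized* when $1\le m_{ik}\le\chi_k$.

## III. Unimodality and Tractability of the Mean Square Error

Quasi-convexity is too much to ask when $K\ge3$, even for $\Gamma=1$. Indeed, let $\phi(x)=(1+x^2)/(1+x)^2$. Then $\phi(x_2)+\phi(x_3)$ is below $3/2$ at $(1,t)$ and $(t,1)$, but tends to 2 at their midpoint as $t\to\infty$. The property that matters for optimization is the following.

**Definition 1.** $F$ is *unimodal* if it has exactly one stationary point up to scaling, and this point is a global minimum.

For $K=2$, this implies quasi-convexity in $x_2/x_1$. Our first result says exactly which mismatches ensure unimodality.

**Theorem 1.**

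(a) If $\mathbf x$ is stationary, then for all $\mathbf x'>0$,

$$F(\mathbf x')\ge F(\mathbf x)+(2-\sqrt\Gamma)\,\mathbb E\|\boldsymbol\delta_{\mathbf x'}-\boldsymbol\delta_{\mathbf x}\|^2 .\tag{3}$$

(b) If $\Gamma\le4$, then $F$ is unimodal.

(c) Let $K\ge2$, and let $\chi_1,\dots,\chi_K\ge1$ have product greater than 4. Then some $F$ with these mismatches has a local minimum that is not global.

Unimodality alone does not bound the running time, so the next theorem treats it separately. Let $\mathbf z=\ln\mathbf x$, and let $\mathbf g$ be the gradient of $F$ with respect to $\mathbf z$.

**Theorem 2.** Let the criteria be normalized.

(a) If $\Gamma\le4$, the iteration

$$\mathbf z^0=\mathbf 0,\qquad \mathbf z^{j+1}=(1-\eta_j)\mathbf z^j-\eta_j(\ln2)\,\mathrm{sgn}\,\mathbf g(\mathbf z^j),\qquad \eta_j=\frac{18}{j+18},\tag{4}$$

satisfies $\ln(F(\mathbf x^j)/F^*)\le5184/(j+18)$. Each step uses a number of operations linear in the number of edges. This gives a fully polynomial-time approximation scheme.

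(b) If $\Gamma<4$, weights with $F\le(1+\epsilon)F^*$, for $0<\epsilon<1/2$, can be found by solving $O(K^3(4-\Gamma)^{-2}\ln(1/\epsilon))$ convex quadratic programs with box constraints in $K$ variables.

Above 4, the difficulty is not particular to local search.

**Theorem 3.** For every $\Gamma_0>4$ there is $\epsilon>0$ such that approximating $F^*$ within a factor $1+\epsilon$ is NP-hard on instances with $\Gamma\le\Gamma_0$. This holds even under all of the following restrictions:

- one criterion is white training, and each coordinate involves only two other criteria;
- all criteria but one have $\mathbf M_k=\mathbf Q_k$;
- the coefficients lie in a finite set of rationals depending only on $\Gamma_0$.

We also record a complementary condition, which restricts the Hessians and leaves the mismatch free.

**Theorem 4.** If all $d_{ik}>0$ and $d_{ik}d_{i'l}\le4\,d_{il}d_{i'k}$ for all $i,i',k,l$, then every stationary point of $F$ is a global minimum.

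The proof of Theorems 1–3 has four steps.

- We represent the gradient as the net outflow of a flow on the bipartite graph.
- We split this flow into cycles and paths. When $\Gamma\le4$, no cycle can contribute to a decrease of the MSE.
- We bound the contribution of the paths by the gradient, which gives the convergence rates.
- When $\Gamma>4$, we build weights with two stable values and couple them to encode Max-Cut.

## IV. Analysis and Properties of $F$

### A. The gradient as a flow

Fix $\mathbf x$. On each edge $e=(i,k)$ define

$$\alpha_e=\frac{d_{ik}x_k}{D_i},\qquad v_e=\frac{c_{ik}x_k^2}{D_i^2},\qquad w_e=f_i\alpha_e,$$

$$J_e=v_e-w_e,\qquad r_e=\frac{v_e}{w_e}=\frac{m_{ik}x_kD_i}{N_i}.$$

For a second point $\mathbf x'$, whose quantities carry primes, put

$$\rho_e=\frac{\alpha'_e}{\alpha_e}=\frac{x'_k}{x_k}\,\frac{D_i}{D'_i}.$$

**Lemma 1.** We have $\sum_kJ_{ik}=0$, $\;g_k=2\sum_iJ_{ik}$, and

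$$F(\mathbf x')-F(\mathbf x)=\sum_ev_e(\rho_e-1)^2+2\sum_eJ_e(\rho_e-1).\tag{5}$$

The first sum equals $\mathbb E\|\boldsymbol\delta_{\mathbf x'}-\boldsymbol\delta_{\mathbf x}\|^2$.

*Proof.* Both $v_{ik}$ and $w_{ik}$ sum over $k$ to $f_i$, and differentiating (2) gives $g_k$. Identity (5) follows from $F(\mathbf x')=\sum_ev_e\rho_e^2$ and $\sum_kw_{ik}(\rho_{ik}-1)=0$. Finally, $v_e(\rho_e-1)^2=c_{ik}(x'_k/D'_i-x_k/D_i)^2$, and the $\boldsymbol\xi_k$ are uncorrelated. ∎

Let $\sigma_e=\mathrm{sgn}\,J_e$. Direct the edge from $k$ to $i$ if $\sigma_e=1$ and from $i$ to $k$ if $\sigma_e=-1$, and let it carry the flow $|J_e|$. The net outflow is zero at each coordinate and $g_k/2$ at criterion $k$.

By the flow decomposition theorem [10, Ch. 3], this flow is a sum of flows of positive masses $\mu_P$ along simple directed cycles and paths $P$. Each path runs from a vertex of positive net outflow to one of negative net outflow.

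On the edges with $J_e\ne0$, set

$$a_e=\frac{|J_e|}{v_e},\qquad t_e=-\sigma_e(\rho_e-1),\qquad u_e=\rho_e^{-\sigma_e}.$$

Then (5) becomes

$$F(\mathbf x')-F(\mathbf x)=\sum_{J_e=0}v_e(\rho_e-1)^2+\sum_P\mu_P\sum_{e\in P}\Big(\frac{t_e^2}{a_e}-2t_e\Big).\tag{6}$$

The numbers $t_e$ and $u_e-1$ have the same sign. Since $2-y\le1/y$ for $y>0$,

$$t_e\le u_e-1,\qquad 1+a_e=1+\sigma_e(1-1/r_e)\le r_e^{\sigma_e}.\tag{7}$$

Along two consecutive edges $k\to i\to l$, the product of the $r_e^{\sigma_e}$ is $m_{ik}x_k/(m_{il}x_l)$, and the product of the $u_e$ is $(x'_l/x_l)/(x'_k/x_k)$. These products telescope, and $P$ visits each criterion at most once. Hence on a cycle

$$\prod_{e\in P}u_e=1,\qquad \prod_{e\in P}r_e^{\sigma_e}\le\Gamma.\tag{8}$$

On a path from $k$ to $l$, with normalized criteria,

$$\prod_{e\in P}r_e^{\sigma_e}\le\Gamma\,x_k/x_l.\tag{9}$$

The derivation of (8) and (9) is valid for any orientation of the edges.

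### B. An inequality for cycles

The constant 4 comes from the next lemma, whose bound does not depend on the length of the cycle.

**Lemma 2.** Let $a_e,u_e>0$ with $\prod_eu_e=1$. Let $t_e\le u_e-1$ have the same sign as $u_e-1$. Then

$$2\sum_et_e\le\Big(\sqrt{\textstyle\prod_e(1+a_e)}-1\Big)\sum_e\frac{t_e^2}{a_e}.$$

The inequality is strict if there are at least three indices and some $t_e\neq0$.

*Proof.* Assume that some $t_e\ne0$, so that both signs occur. Let $T_\pm$ and $a_\pm$ be the sums of $|t_e|$ and of $a_e$ over the indices with $\pm t_e>0$. Put $U=\prod_{t_e>0}u_e$. Then

$$U\ge1+T_+,\qquad \frac1U=\prod_{t_e<0}u_e\ge1-\sum_{t_e<0}(1-u_e)\ge1-T_- .$$

Thus $(1+T_+)(1-T_-)\le1$, that is,

$$\sum_et_e=T_+-T_-\le T_+T_- .$$

On the other hand, the Cauchy–Schwarz inequality gives

$$\sum_e\frac{t_e^2}{a_e}\ge\frac{T_+^2}{a_+}+\frac{T_-^2}{a_-}\ge\frac{2T_+T_-}{\sqrt{a_+a_-}} .$$

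It remains to note that

$$(1+\sqrt{a_+a_-})^2\le(1+a_+)(1+a_-)\le\prod_e(1+a_e).$$

The last inequality is strict when there are three or more indices. ∎

### C. Existence and uniqueness of the minimum

*Proof of Theorem 1(a).* At a stationary point the decomposition contains only cycles. By (7), (8) and Lemma 2, each inner sum in (6) is at least $(2-\sqrt\Gamma)\sum_{e\in P}t_e^2/a_e$. Moreover $|J_e|t_e^2/a_e=v_e(\rho_e-1)^2$ and $2-\sqrt\Gamma\le1$. Lemma 1 now gives (3). ∎

For non-stationary points, normalize the criteria and consider the box $\mathcal B=[-\ln2,\ln2]^K$. For $\mathbf z\in\mathcal B$ put

$$G(\mathbf z)=\max_{\mathbf z'\in\mathcal B}\mathbf g^T(\mathbf z-\mathbf z')=\mathbf g^T\mathbf z+(\ln2)\|\mathbf g\|_1 .$$

**Lemma 3.** If $\Gamma\le4$ and $\mathbf z\in\mathcal B$, then $F(\mathbf x)-F^*\le3G(\mathbf z)$.

*Proof.* Take any $\mathbf x'>0$ in (6). By Lemma 2, the cycles contribute nonnegative terms.

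For a path $P$ from $k$ to $l$, put $\ell_P=\ln4+z_k-z_l\in[0,\ln16]$. By (7), (9) and the convexity of the exponential,

$$\sum_{e\in P}a_e\le\prod_{e\in P}(1+a_e)-1\le \exp(\ell_P)-1\le6\ell_P .\tag{10}$$

Since $t^2/a-2t\ge-a$, it follows that $F(\mathbf x)-F(\mathbf x')\le6\sum_{\rm paths}\mu_P\ell_P$.

The paths with an endpoint at $k$ have total mass $|g_k|/2$. They all start at $k$ if $g_k>0$, and all end there if $g_k<0$. Therefore

$$G(\mathbf z)=2\sum_{\rm paths}\mu_P\ell_P,\tag{11}$$

and the lemma follows. ∎

*Proof of Theorem 1(b).* At a minimizer of $F$ over $\mathcal B$ we have $G=0$. By Lemma 3, this point minimizes $F$ over all positive weights, so it is stationary.

Now let $\mathbf x$ be any stationary point, and let $\mathbf x'$ not be proportional to it. All terms of (6) are nonnegative, and by connectedness some $\rho_e\ne1$. If $J_e=0$, the first sum is positive. Otherwise $e$ lies on a cycle of the decomposition. That cycle has at least four edges, so its term is positive by the strict case of Lemma 2. Hence $F(\mathbf x')>F(\mathbf x)$, which proves uniqueness. ∎

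### D. Convergence of the descent

Iteration (4) is the Frank–Wolfe method [11] on $\mathcal B$. Lemma 3 replaces the convexity that its analysis usually requires. We need two further estimates.

First, on $\mathcal B$ we have $m_{ik}x_k\in[1/2,8]$, and $N_i/D_i=\sum_k\alpha_{ik}m_{ik}x_k$ is an average of these numbers. Using Jensen's inequality, we get for every $\mathbf x'>0$

$$\frac1{16}\le r_e\le16,\qquad f_i'=\sum_kw_{ik}r_{ik}\rho_{ik}^2\ge\frac{f_i}{16}.\tag{12}$$

Second, consider a line $\mathbf z+\tau\mathbf h$ and write $\bar h_i=\sum_k\alpha_{ik}h_k$. The function $\ln v_{ik}$ is concave in $\tau$ with derivative $2(h_k-\bar h_i)$. Hence

$$\frac{d^2F}{d\tau^2}\le4\sum_{i,k}v_{ik}(h_k-\bar h_i)^2 .\tag{13}$$

*Proof of Theorem 2(a).* The iterates stay in $\mathcal B$. The direction $\mathbf h=-(\ln2)\,\mathrm{sgn}\,\mathbf g-\mathbf z$ satisfies $\mathbf g^T\mathbf h=-G$ and $|h_k|\le\ln4$. By (13), the second derivative of $\ln F$ along $\mathbf h$ is at most $16\ln^24<31$.

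Let $\Delta_j=\ln(F(\mathbf x^j)/F^*)$. By (12), $\Delta_j\le\ln16$, so Lemma 3 gives

$$G/F\ge(1-\exp(-\Delta_j))/3\ge\Delta_j/9 .$$

Consequently

$$\Delta_{j+1}\le(1-\eta_j/9)\Delta_j+16\eta_j^2 .\tag{14}$$

With $C=16\cdot18^2=5184$ and $s=j+18$, the bound $\Delta_j\le C/s$ implies $\Delta_{j+1}\le C(s-1)/s^2\le C/(s+1)$. It holds at $j=0$, hence for all $j$.

Exact arithmetic is not needed. An error in $\mathbf g$ of $\ell_1$ norm at most $\eta_jF/4$ adds at most $(\ln 2)\eta_j^2/2$ to the estimate, and (14) has room for this. It therefore suffices to compute the positive numbers $v_e,w_e$ with relative accuracy of order $\eta_j$, and the scheme is polynomial in the bit model. ∎

*Proof of Theorem 2(b).* See Appendix A.

### E. Loss of unimodality above the threshold

A *link* is a coordinate that involves only two criteria $k,l$. Given ratios $m_k,m_l>0$ and parameters $B>0$ and $0<p<1$, take $d_k=pm_k/B$ and $d_l=(1-p)m_l/B$. The corresponding term of (2) is

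$$f=B+B\,\frac{p(1-p)(y-1)^2}{(1-p+py)^2},\qquad y=\frac{m_kx_k}{m_lx_l}.\tag{15}$$

It is bounded, decreasing for $y<1$ and increasing for $y>1$. If $B=\omega/p$ and $p\to0$, then

$$f-B\to\omega(y-1)^2\quad\text{uniformly on compact sets.}\tag{16}$$

*Proof of Theorem 1(c).* Join the criteria in a ring. In the link between $k$ and $k+1$ (modulo $K$), give criterion $k$ the ratio $\chi_k$ and criterion $k+1$ the ratio 1. The mismatches are then the prescribed ones.

The weights, up to scaling, correspond bijectively to the positive numbers $y_k=x_{k+1}/(\chi_kx_k)$ with $\prod_k y_k=1/\Gamma$. By (16), $F$ can approximate, up to an additive constant, the function

$$\omega(y_1-1)^2+(y_2-1)^2+T\sum_{k\ge3}(y_k-1)^2 .$$

On the curve $y_3=\dots=y_K=1$, and for $\omega=1$, this function equals

$$\Big(y_1+\frac1{\Gamma y_1}-1\Big)^2+1-\frac2\Gamma .$$

Since $\Gamma>4$, it has two nondegenerate minima, at distinct points of $(0,1)$. For $\omega$ slightly larger than 1 they persist and have different heights.

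Surround them by small disjoint closed boxes in the coordinates $(y_1,y_3,\dots,y_K)$. Take $T$ large and then $p$ small. The minimum of $F$ on each box is then attained in its interior, and the two values differ. ∎

### F. Hardness above the threshold

Fix a rational $R>2$ with $R^2\le\Gamma_0$, and let $I=[1/R,R]$. We use one *reference* criterion, whose ratios lie in $I$ and whose weight is scaled to 1. All other criteria have ratios 1. Thus $\Gamma\le\Gamma_0$.

Replacing each weight by the nearest point of $I$ moves every $y$ in (15) toward 1 without crossing it, or leaves it unchanged. A sum of links can therefore be minimized over weights in $I$. Put $\sigma(x)=1$ for $x\ge1$ and $\sigma(x)=-1$ otherwise.

**Lemma 4.** There are constants $q\in(1,R)$, $\beta>0$ and $C$, and a sum $\Psi(x,x',s)$ of at most nine links with rational coefficients, involving the reference and three criteria with weights $x,x',s$, such that

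$$\Psi(x,x',s)\ge C+\beta\sigma(x)\sigma(x')-\beta/100\quad\text{on }I^3,$$

$$\min_{s\in I}\Psi(q^{\sigma},q^{\sigma'},s)\le C+\beta\sigma\sigma'+\beta/100\quad\text{for }\sigma,\sigma'=\pm1 .$$

*Proof.* See Appendix B.

*Proof of Theorem 3.* Take a graph with $E$ edges, no isolated vertices and maximum cut size $\mathrm{mc}\ge E/2$. Introduce one criterion for each vertex and one for each edge, and place a copy of $\Psi$ on each edge. Lemma 4 gives

$$\big|F^*-(C+\beta)E+2\beta\,\mathrm{mc}\big|\le\beta E/100 .$$

For a small constant $\epsilon>0$, knowing $F^*$ within a factor $(1+\epsilon)^2$ thus determines $\mathrm{mc}$ within $E/100\le\mathrm{mc}/50$. This is NP-hard, because approximating $\mathrm{mc}$ within any fixed ratio better than $16/17$ is NP-hard [13].

It remains to add white training. Multiply all $c_{ik},d_{ik}$ by a constant $S$ and add a training criterion of weight 1, which leaves $\Gamma$ unchanged. With $\lambda=SD_i/(1+SD_i)$, the $i$-th term becomes

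$$\frac{1+SN_i}{(1+SD_i)^2}=(1-\lambda)^2+\lambda^2\frac{f_i}S\ge\frac{f_i}{S+f_i}.$$

It tends to $f_i/S$ when the other weights are scaled to infinity. Let $M$ bound the finitely many link functions in use. The new optimum lies between $F^*/(S+M)$ and $F^*/S$, so any integer $S\ge M/\epsilon$ completes the reduction. ∎

Theorem 4 is proved in Appendix C.

## V. Conclusion

For uncorrelated criteria with commuting Hessians, the total mismatch $\Gamma$ decides whether optimal weights can be guaranteed. Up to $\Gamma=4$, the MSE is unimodal and is minimized at a rate independent of the size and conditioning of the problem. In particular, (1) is quasi-convex whenever the ratios $c_i/d_i$ lie within a factor 4 of one another. For any larger bound on $\Gamma$, no polynomial-time approximation scheme exists unless P = NP.

We have not determined the best approximation factor above the threshold, and Theorems 1(b) and 2 make no claim about Hessians that do not commute.

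## Appendix A: Proof of Theorem 2(b)

The method is modeled on the box-constrained Newton method for matrix scaling [12]. At $\mathbf z\in\mathcal B$, put

$$\zeta_{ik}=h_k-\bar h_i,\qquad L(\mathbf h)=\sum_ew_e\zeta_e^2 .$$

Let $\mathbf h$ maximize the concave quadratic $-\mathbf g^T\mathbf h-L(\mathbf h)$ subject to $\mathbf z+\mathbf h\in\mathcal B$. Let $\Lambda\ge0$ be the maximum, and write $L=L(\mathbf h)$.

*The step decreases $F$.* For any $\mathbf z'\in\mathcal B$ we have $\rho_e\le16$, and (12) gives $f'_i\le16f_i$. Thus $w'_e\le256w_e$. The mean $\bar h'_i$ minimizes $\sum_kw'_{ik}(h_k-b)^2$ over $b$. By (12) and (13), the second derivative of $F$ along $\mathbf h$ is therefore at most $4\cdot16\cdot256\,L=2^{14}L$ throughout $\mathcal B$. Moving to $\mathbf z+2^{-13}\mathbf h$ decreases $F$ by at least $2^{-13}\Lambda$.

Since $F\le16F^*$ initially, it suffices to prove

$$F(\mathbf x)-F^*=O\big(K^3(4-\Gamma)^{-2}\big)\,\Lambda .\tag{17}$$

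*A corrected flow.* Let $\tilde J_e=J_e+w_e\zeta_e$. Its sums over $k$ vanish, and $2\sum_i\tilde J_{ik}=\tilde g_k$, where $\tilde{\mathbf g}=\mathbf g+\nabla L(\mathbf h)$. Optimality of $\mathbf h$ gives $z_k+h_k=-(\ln2)\,\mathrm{sgn}\,\tilde g_k$ whenever $\tilde g_k\ne0$. Hence

$$0\le\tilde G:=\tilde{\mathbf g}^T\mathbf z+(\ln2)\|\tilde{\mathbf g}\|_1=-\tilde{\mathbf g}^T\mathbf h=\Lambda-L .\tag{18}$$

Let $\nu=\sqrt\Gamma/2\in[1/2,1)$, and let $\mathbf x'$ be a global minimizer with $\mathbf z'\in\mathcal B$. By (12),

$$(1-\nu)v_e(\rho_e-1)^2-2w_e\zeta_e(\rho_e-1)\ge-\frac{16w_e\zeta_e^2}{1-\nu}.$$

Identity (5) then yields

$$F^*-F(\mathbf x)\ge-\frac{16L}{1-\nu}+\sum_e\big[\nu v_e(\rho_e-1)^2+2\tilde J_e(\rho_e-1)\big].\tag{19}$$

Orient and decompose $\tilde J$ as in Section IV-A, and define $\sigma_e,a_e,t_e,u_e$ from $\tilde J$. Edges without flow contribute nonnegative terms to (19), and each $P$ contributes $\mu_P\sum_{e\in P}(\nu t_e^2/a_e-2t_e)$. The second bound in (7) is replaced by

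$$1+a_e\le r_e^{\sigma_e}+|\zeta_e|/r_e\le r_e^{\sigma_e}(1+256|\zeta_e|).$$

Call $P$ *good* if $|\zeta_e|\le\eta:=(1-\nu)/(512K)$ on all its edges. There are at most $2K$ such edges, so the extra factors multiply to at most $\exp(1-\nu)\le1/\nu$. There are three cases.

- On a good cycle, (8) gives $\prod(1+a_e)\le\Gamma/\nu=4\nu\le(1+\nu)^2$. Its contribution is nonnegative by Lemma 2.
- On a good path, (10) still holds, because $\Gamma/\nu\le4$. Since $\nu t^2/a-2t\ge-2a$, identity (11) applied to $\tilde J$ shows that the good paths together contribute at least $-6\tilde G$.
- Every other $P$ uses an edge with $|\zeta_e|>\eta$. We have $|\tilde J_e|\le18w_e$, by (12) and $|\zeta_e|<3$, so these $P$ have total mass at most $18L/\eta^2$. As $|t_e|\le15$, each contributes at least $-60K\mu_P$.

Altogether,

$$F(\mathbf x)-F^*\le6\tilde G+\Big(\frac{16}{1-\nu}+\frac{1080K}{\eta^2}\Big)L .$$

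With (18) and $1-\nu\ge(4-\Gamma)/8$, this proves (17). ∎

## Appendix B: Proof of Lemma 4

By (16), sums of rational links approximate, uniformly on $I^3$ and up to an additive constant, any nonnegative combination of terms

$$(x/x'-1)^2,\qquad(x/m-1)^2,\qquad(m/x-1)^2 .$$

Here $x,x'$ stand for any two of the three weights, and $m\in I$ is rational. It is enough to construct such a combination with tolerance $\beta/200$.

*Two stable values.* Since $R>2$, there is a rational $q>1$ with $b=q+1/q<R$. Put $W(x)=(x+1/x-b)^2$, which vanishes exactly at $q$ and $1/q$. It is available up to a constant, because

$$b^2\Big(\frac xb-1\Big)^2+b^2\Big(\frac1{bx}-1\Big)^2=W(x)+b^2-2 .$$

*A coupling that favors opposite values.* For $x,x'\in\{q,1/q\}$ and $\gamma>0$, let

$$V(x,x')=\min_{s\in I}\Big[\gamma\Big(s-\frac1R\Big)^2+\Big(\frac sx-1\Big)^2+\Big(\frac{x'}s-1\Big)^2\Big].$$

At $s=1/R$, the last two terms have derivatives

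$$\varphi(x)=\frac2{Rx^2}-\frac2x<0,\qquad\psi(x')=2R^2x'-2R^3x'^2<0 .$$

For large $\gamma$ the minimizer is therefore interior and lies within $O(1/\gamma)$ of $1/R$. Taylor's formula gives

$$V(x,x')=\Big(\frac1{Rx}-1\Big)^2+(Rx'-1)^2-\frac{(\varphi(x)+\psi(x'))^2}{4\gamma}+O(\gamma^{-2}).$$

Write $V(q^\sigma,q^{\sigma'})=\beta_0+\beta_1\sigma+\beta_2\sigma'+\beta\sigma\sigma'$. Then

$$\beta=-\frac{[\varphi(q)-\varphi(1/q)]\,[\psi(q)-\psi(1/q)]}{8\gamma}+O(\gamma^{-2}).$$

The two differences are

$$\varphi(q)-\varphi(1/q)=2(q-1/q)(1-b/R)>0,$$

$$\psi(q)-\psi(1/q)=2R^2(q-1/q)(1-Rb)<0 .$$

So $\beta>0$ for large $\gamma$, which we now fix.

Each of $(x/q-1)^2$ and $(qx-1)^2$ vanishes at one of the points $q^{\pm1}$ and is positive at the other. A nonnegative multiple of one of them cancels $\beta_1\sigma$ up to a constant, and $\beta_2\sigma'$ is cancelled in the same way. We obtain a combination $\Psi_0$ of at most five terms with

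$$\min_{s\in I}\Psi_0(q^\sigma,q^{\sigma'},s)=C_0+\beta\sigma\sigma' .$$

*Assembly.* Consider $\Psi_0+T\,(W(x)+W(x'))$, which agrees with $\Psi_0$ when $x,x'\in\{q,1/q\}$. By uniform continuity, it is at least $C_0+\beta\sigma(x)\sigma(x')-\beta/200$ when $(x,x')$ lies in a small neighborhood of these four points. Outside that neighborhood $W(x)+W(x')$ is bounded away from zero, so the same bound holds for large $T$. The combination has at most nine terms. ∎

## Appendix C: Proof of Theorem 4

Let $\mathbf x$ be stationary. By Lemma 1, $v/F(\mathbf x)$ and $w/F(\mathbf x)$ are probability laws on the pairs $(i,k)$ with the same marginals. Norms below are taken under the first law.

Put $u_k=x'_k/x_k$ and $(Au)_i=\sum_k\alpha_{ik}u_k$, so that $\rho_{ik}=u_k/(Au)_i$. Hölder's inequality gives

$$\frac{F(\mathbf x')}{F(\mathbf x)}=\|\rho\|_2^2\ge\frac{\|u\|_{4/3}^2}{\|Au\|_4^2}.$$

It suffices to prove $\|Au\|_4\le\|u\|_{4/3}$. We use the contraction argument for matrix norms of [15].

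Both $A$ and its adjoint $A^*$ are conditional expectations under the second law, so they fix constants. Their entries have the same cross-ratios as the $d_{ik}$. Let $\mathrm{osc}\,u=\ln(\max u/\min u)$. Birkhoff's theorem [14] states that a positive matrix with cross-ratios at most $\kappa$ contracts the projective metric $\mathrm{osc}(u/u')$ by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here this factor is $1/3$.

Fix $1<p<4$, and let $u\ge0$ maximize $\|Au\|_p/\|u\|_{4/3}$. Then $u>0$, since raising a zero entry increases the numerator to first order and the denominator only to order $4/3$. Stationarity gives $u^{1/3}\propto A^*((Au)^{p-1})$, and hence

$$\mathrm{osc}\,u\le\frac{p-1}3\,\mathrm{osc}\,u .$$

So $u$ is constant and the maximum equals 1. Letting $p\uparrow4$ completes the proof. ∎
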